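# ON NEARLY OPTIMAL INTERPOLATION INCIDENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to triangulate $N$ given vertices so as to minimize the error of interpolating a fixed polynomial of degree $m\ge2$ by piecewise polynomials of degree $m-1$. In the plane, for the $L_p$ and maximum norms, the approximability of this problem is decided by the number of real lines through the origin on which the leading form of the polynomial vanishes. If there are at most two, minimum cuts yield in polynomial time a triangulation whose error is within a constant factor of the optimum, the constant depending on the polynomial. If there are three or more, it is NP-hard to come within a factor $N^\gamma$, for some $\gamma>0$. The same hardness holds for the maximum error of linear interpolation of every indefinite quadratic of rank at least three.

**Key words.** optimal mesh, triangulation incidence, Lagrange interpolation, hardness of approximation

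**AMS subject classifications.** 65D05, 65N50, 68Q17, 68U05

## 1. Introduction

D'Azevedo and Simpson [7] showed that, for linear interpolation of a convex quadratic at given points of the plane, the maximum error is minimized by a Delaunay triangulation in rescaled coordinates. The same holds for $L_p$ norms [17] and in all dimensions [5], [16]. These results support the practice of choosing incidences from a metric fitted to the data. In this paper we ask how far any guarantee of this kind can extend when convexity is dropped or the degree of the elements is raised.

The local model of a smooth function, for elements of degree $m-1$, is a polynomial of degree $m$. Only its leading form $\pi$ affects the error. We call a real line through the origin on which $\pi$ vanishes a *null line*. For all forms in two variables, and for all nonsingular quadratic forms, we obtain a single criterion. Unless P = NP, *the least maximum error can be approximated within a constant factor in polynomial time if and only if $\pi$ has at most two null lines.*

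In particular, for quadratic elements in the plane the problem is inapproximable exactly when the cubic $\pi$ has positive discriminant. For linear elements on tetrahedra it is inapproximable at every nondegenerate saddle. In these cases no efficient rule for choosing incidences, based on a metric or otherwise, stays within a bounded factor of the optimum.

Most earlier work on nonconvex data or higher degree allows the vertices to move. Optimal triangles for saddles are studied in [2], [4], [15], and Mirebeau [13] gives asymptotically optimal meshes for every degree. For fixed vertices, Desnoguès and Devillers [8] study locally optimal triangulations of a saddle. Arutyunova et al. [1] prove inapproximability for a minimum-error problem in which the values to be matched are part of the input. Here the function is fixed and the input is the vertex set alone. To our knowledge, this problem has not been classified for elements of higher degree or for indefinite data in three dimensions.

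In § 2 we replace the error by an equivalent geometric quantity. The planar algorithm is given in § 3 and the planar hardness result in § 4; both cover $L_p$ norms as well as the maximum norm. Linear interpolation in three and more dimensions is treated in § 5. Two combinatorial lemmas are proved in Appendix A.

**1.1. Example 1.** Place vertices at spacing $1/n$, with $n$ even, around the boundary of the unit square, and interpolate $xy$ linearly. The midpoints of the four sides lie on an empty circle, so the Delaunay triangulation joins the midpoints of adjacent sides and has error at least $1/16$. If the square is first cut into $n$ horizontal strips, the error is at most $1/(4n)$. Vertical strips do equally well. Thus a region without vertices presents a choice between the two null lines.

**1.2. Example 2.** On the same vertices, interpolate $xy(x-y)$ by quadratic elements. Horizontal, vertical, and diagonal strips now all give error $O(1/n)$. We shall see that interacting choices between two directions can be resolved by a minimum cut, whereas choices among three can express the clauses of a Boolean formula.

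## 2. Model problem and error expressions

Let $f$ be a fixed polynomial of degree $m\ge2$ on $\mathbb R^d$, with rational coefficients and leading form $\pi$. The input is a set $V$ of $N$ rational points whose convex hull has nonempty interior. A *triangulation of $V$* is a simplicial complex that covers this hull and has vertex set exactly $V$.

For a triangulation $T$, let $I_Tf$ be the Lagrange interpolant of degree $m-1$ at the points whose barycentric coordinates are multiples of $1/(m-1)$. Put

$$E_p(T)=\|f-I_Tf\|_{L_p(\operatorname{conv}V)},$$

where $p$ is a fixed rational number at least 1, or $p=\infty$. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on $\pi$.

For a compact convex set $t$, define

$$\omega(t)=\max_{u,v\in t}|\pi(u-v)|. \tag{2.1}$$

This quantity is monotone under inclusion. Let $\omega_T$ be the function equal to $\omega(t)$ in the interior of each simplex $t$ of $T$.

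**LEMMA 1.** *For every triangulation, $C^{-1}\|\omega_T\|_p\le E_p(T)\le C\|\omega_T\|_p$.*

*Proof of Lemma 1.* We use the usual scaling argument (cf. [13]). Pull $f$ back from a simplex $t$ to a reference simplex of unit volume. The $L_1$ error, the $L_\infty$ error, and $\omega(t)$ are then three norms of the leading form of the pulled-back polynomial. They are equivalent, since the forms of degree $m$ make up a finite-dimensional space. The $L_p$ error lies between the first two. Scaling back and combining the simplices proves the lemma. ∎

A coefficient norm is equivalent to these three, so $E_p(T)$ can be computed within a constant factor in polynomial time.

**LEMMA 2.** *A triangulation of $\operatorname{conv}V$ with vertices in $V$ can be refined to a triangulation of $V$. In the plane, so can any tiling of $\operatorname{conv}V$ by convex polygons with corners in $V$.*

*Proof of Lemma 2.* In the first case, insert the missing points one at a time by stellar subdivision. In the second, triangulate each tile using all the points of $V$ that it contains. Edges on the boundary of a tile then join consecutive points of $V$, so adjacent tiles match. ∎

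The constructions of §§ 4 and 5 use linear changes of coordinates with algebraic entries. To obtain rational input, we replace the change of coordinates by a rational one so close that $\pi$ changes by at most 1 on all differences of points in the domain. This takes polynomially many bits, preserves the set of triangulations, and changes each $\omega(t)$ by at most 1. We make no further mention of it.

## 3. At most two null lines

**THEOREM 1.** *Let $d=2$, and let $\pi$ have at most two null lines. There is a polynomial-time algorithm that, given $V$, finds a triangulation $T$ with*

$$E_p(T)\le C\min_{T^*}E_p(T^*),$$

*where $C$ depends only on $\pi$.*

Choose coordinates in which $\pi=x^\alpha y^\beta q(x,y)$, where $\alpha,\beta\ge0$ and $q$ does not vanish away from the origin. The *box* of a triangle $t$ is the smallest axis-parallel rectangle containing it. Write $W(t)$ and $H(t)$ for its width and height, and put

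$$\varphi(t)=W^\alpha H^\beta(W+H)^{m-\alpha-\beta}.$$

Then

$$C^{-1}\varphi(t)\le\omega(t)\le C\varphi(t). \tag{3.1}$$

The upper bound is immediate. For the lower bound, the convex set $t-t$ contains a vector with abscissa $W$ and a vector with ordinate $H$. One of these, or their mean, has $|x|\ge W/4$ and $|y|\ge H/4$.

Every nondegenerate triangle on $V$ has width at least $2^{-\mathrm{poly}}$ in each direction, in terms of the input length. We may therefore replace $x$ and $y$ by nearby rational linear forms that change all $W(t)$ and $H(t)$ by at most a factor of two. We choose them so that *no two points of $V$ share a coordinate*. Estimate (3.1) remains valid.

The *core* of a triangle is the set on which all three barycentric coordinates are at least $1/4$. It has $1/16$ of the area. A *box triangle* is a triangle on $V$ whose open box contains no point of $V$.

### 3.1. A starting triangulation

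Join the points of $V$ from left to right by a path. As long as the path has a vertex lower than both its neighbors, delete that vertex from the path and record the triangle that it forms with them.

At every stage, the points of $V$ with abscissa between two consecutive path vertices are lower than both. Hence each recorded triangle is a box triangle. Perform the mirror-image process below the original path as well. Every recorded triangle $t$ has the following property.

**(3.2)** The points of $V$ with abscissa strictly inside the range of $t$ lie either all at or below the bottom of its box, or all at or above the top.

The final upper path rises to the highest point of $V$ and then falls. It contains every point of $V$ on the upper boundary of the hull. No point of $V$ lies to the upper left of a vertex of the rising part.

It remains to fill the space between this path and the hull. Let $a,c$ be vertices of the rising part, and suppose there are path vertices between them, all strictly below the segment $ac$. Initially, $a$ and $c$ are consecutive points of $V$ on the hull. Translate and scale the axes so that $a=(0,0)$ and $c=(1,1)$. Among the points of $V$ in the open unit square, choose $b$ to maximize

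$$\psi(x,y)=\frac{y(1-x)}{x(1-y)},$$

and put $k=\psi(b)$. Any of these points that is not on the path has a path vertex in the open square to its upper left, where $\psi$ is larger. Thus $b$ is a path vertex, and $0<k<1$.

The curve $\psi=k$ is a strictly convex arc from $a$ through $b$ to $c$, and the points of $V$ in the square lie on or below it. So the triangle $abc$ contains no other point of $V$, and the remaining path vertices between $a$ and $c$ lie strictly below $ab$ or $bc$. Record $abc$ as a *pocket triangle*, and repeat with $ab$ and $bc$.

Treat the falling part and the two lower parts by reflection. The recorded triangles tile the hull and contain no points of $V$ except their vertices. They form a triangulation $T_0$ of $V$.

**LEMMA 3.** *Let $z$ lie in the core of a pocket triangle $t'$. Every triangle $t$ on $V$ that contains $z$ satisfies $W(t)\ge W(t')/50$ and $H(t)\ge H(t')/50$.*

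*Proof of Lemma 3.* Use the normalization above, and let $z=(x_0,y_0)$, so that $1/4\le y_0\le3/4$. The arc $\psi=k$ has equation

$$x=\xi(y)=\frac{y}{k+(1-k)y}.$$

A point of $V$ with $0<y<1$ has $x>0$, since nothing lies to the upper left of $a$. It therefore satisfies $x\ge\xi(y)$, whether or not $x<1$.

The function $G=y-kx-(1-k)xy$ vanishes at $a,b,c$. If $\mu_i$ are the barycentric coordinates of $z$ with respect to these three points $(x_i,y_i)$, then

$$G(z)=(1-k)\sum_{i<j}\mu_i\mu_j(x_i-x_j)(y_i-y_j)\ge\frac{1-k}{16}.$$

Since $G=(k+(1-k)y)(\xi(y)-x)$, it follows that

$$\xi(y_0)-x_0\ge(1-k)/16. \tag{3.3}$$

Suppose that $H(t)<1/50$. The vertices of $t$ then have ordinates in $(1/5,1)$, where $|\xi''|\le250(1-k)$. Average the inequalities $x\ge\xi(y)$ at these vertices, using the barycentric coordinates of $z$ in $t$. Taylor's formula gives

$$\xi(y_0)-x_0\le125(1-k)H(t)^2<(1-k)/20,$$

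contrary to (3.3).

The reflection $(x,y)\mapsto(1-y,1-x)$ preserves $\psi$ and upper left quadrants, and exchanges $a$ with $c$. It gives the bound for $W(t)$. ∎

### 3.2. Edge swaps in empty rectangles

A *frame* is an axis-parallel rectangle with no point of $V$ in its interior and one point of $V$ in the relative interior of each side. Its left and right points determine it, so there are at most $N^2$ frames.

The four points form a convex quadrilateral. The diagonal from top to bottom cuts it into two *tall* triangles, and the other diagonal cuts it into two *wide* triangles. All four are box triangles. To *swap* a frame is to replace its tall triangles by its wide ones.

These are the diagonal exchanges in Guéritaud's construction of veering triangulations [10]. The order structure in Lemma 4 corresponds to the distributive lattice of Bell et al. [3], and Lemma 5 is related to the rectangle hulls of Minsky and Taylor [12]. We give direct proofs of what we need.

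Call a set $D$ of frames *admissible* if each tall triangle of each member either belongs to $T_0$ or is a wide triangle of another member.

**LEMMA 4.** *The frames of an admissible set $D$ can be swapped in turn, starting from $T_0$, to give a triangulation $T_D$. For any rational weights on triangles, an admissible $D$ minimizing the total weight of $T_D$ can be found in polynomial time.*

*Proof of Lemma 4.* A triangle is tall in at most one frame, namely the maximal empty horizontal extension of its box. Similarly, it is wide in at most one frame. If both frames exist, the second is strictly narrower than the first.

Swap the members of $D$ in order of increasing width. When a frame is reached, its tall triangles have already appeared, and no other swap can have removed them. So $T_D$ is defined.

The weight of $T_D$ is that of $T_0$ plus a fixed increment for each member of $D$. Admissibility excludes certain frames and imposes implications of the form "if $F\in D$, then $F'\in D$." Minimizing a sum of weights under such implications is the minimum closure problem, which is solved by one minimum cut [14]. ∎

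**LEMMA 5.** *For every triangulation $T$ of $V$ there is an admissible $D$ with the following property. If $z$ lies in the core of $t'\in T_D$ and in $t\in T$, then $W(t)\ge W(t')/50$ and $H(t)\ge H(t')/50$.*

*Proof of Lemma 5.* Say that an edge of $T$ *spans a rectangle horizontally* if both its ends have ordinates strictly inside the range of the rectangle, one end is at or left of the left side, and the other is at or right of the right side. Define vertical spanning similarly. No rectangle is spanned both ways, since the two edges would cross. We call a box triangle spanned if its box is.

By (3.2), no box triangle of $T_0$ is spanned vertically. We make swaps that preserve this property until none is spanned horizontally.

Among the current box triangles that are spanned horizontally, let $t_1$ have the greatest height. Let $g$ be a spanning edge, and let $r,s$ be the top and bottom vertices of $t_1$. The ends of $g$ have ordinates between those of $r$ and $s$. One end is to the left of both $r$ and $s$, and the other is to their right. So $rs$ is not a hull edge.

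Nor is $rs$ an edge of a pocket triangle. The vertices of a pocket triangle all have an empty open quadrant of the same type, whereas the ends of $g$ occupy both upper quadrants of $s$ and both lower quadrants of $r$. The triangle $t_2$ across $rs$ is therefore a box triangle.

The ends of $g$ lie outside the open box of $t_2$, so $g$ spans $t_2$ also. By the choice of $t_1$, the top and bottom vertices of $t_2$ are again $r$ and $s$. Of the two remaining vertices of $t_1$ and $t_2$, one is to the left of both $r$ and $s$, and one is to their right. The union of the two boxes is thus a frame $F$, spanned by $g$, with tall triangles $t_1,t_2$. Swap it.

An edge spanning either new triangle vertically would span $F$ vertically, because $F$ is empty. This is impossible, so our property is preserved. Each swap decreases the sum of the heights of the triangles, so the process ends.

No frame is swapped twice. Indeed, by (3.2) no wide triangle belongs to $T_0$. If a frame were swapped twice, each of its tall triangles would therefore have been created twice by a narrower frame, and a narrowest such frame gives a contradiction. The swapped frames form an admissible set $D$, and the final triangulation is $T_D$.

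For pocket triangles $t'$ the conclusion is Lemma 3. If $t'$ is a box triangle, then $z$ is at distance at least $H(t')/4$ from the top and bottom of its box. If $H(t)<H(t')/4$, the vertices of $t$ all have ordinates strictly inside the range of this box. None lies in the open box, and $t$ contains $z$, so some edge of $t$ spans the box horizontally. This is a contradiction. The widths are compared in the same way. ∎

*Proof of Theorem 1.* Define $\varphi_T$ as we defined $\omega_T$, and apply Lemma 5 to an optimal triangulation $T^*$. On the core of each triangle of $T_D$ we have $\varphi_{T_D}\le50^m\varphi_{T^*}$ almost everywhere. Hence

$$\|\varphi_{T_D}\|_p\le16^{1/p}\,50^m\,\|\varphi_{T^*}\|_p.$$

For $p<\infty$, apply Lemma 4 with weights $\operatorname{area}(t)\varphi(t)^p$, rounded to rationals within a factor of two.

For $p=\infty$, give weight 1 to the triangles with $\varphi(t)>\lambda$ and weight 0 to the others. Among the polynomially many values of $\varphi$, find the least $\lambda$ for which the minimum weight is zero.

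In both cases, Lemma 1 and (3.1) complete the proof. ∎

## 4. Three or more null lines

**THEOREM 2.** *Let $d=2$, and let $\pi$ have at least three null lines. There is $\gamma>0$, depending only on $\pi$, such that it is NP-hard to find a triangulation $T$ with $E_p(T)\le N^\gamma\min_{T^*}E_p(T^*)$.*

Write $\pi=q\prod_j\ell_j^{a_j}$, where the $\ell_j$ are the distinct real linear factors, $a_1\ge a_2\ge\cdots$, and $q$ does not vanish away from the origin. Choose coordinates in which $\ell_1,\ell_2,\ell_3$ are $x$, $y$, $x-y$.

A *star* consists of a point, called its *site*, and two or three segments having the site in their interiors. The segments have distinct directions among $(1,0)$, $(0,1)$, $(1,1)$. A *layout* is a finite family of stars with integer sites and endpoints, in which segments of different stars either are disjoint or cross transversally at a point interior to both. A *selection* is a choice of one segment from each star such that the chosen segments are pairwise disjoint.

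**LEMMA 6.** *It is NP-hard to decide whether a layout with polynomially bounded coordinates has a selection.*

The proof is in Appendix A. We may also assume the following.

**(4.1)** No endpoint of one star is within distance 1 of a translate of a null line through the site of another star.

To arrange this for $n$ stars, magnify the layout by an integer $\Gamma$. Then translate the stars one at a time by integer vectors of length at most $\Gamma/100$. This preserves the pattern of crossings. Each translation must avoid $O(n)$ strips, each of which contains $O(\Gamma)$ candidates. The number of candidates is of order $\Gamma^2$, so $\Gamma=O(n)$ suffices.

### 4.1. The vertex set

Let $\nu$ be a sufficiently large, polynomially bounded integer that exceeds the number of stars and all coordinates in absolute value. With $C_0$ a large integer constant, put

$$K=\nu^3,\qquad R=\nu^5,\qquad S=C_0R,\qquad L=\nu S,\qquad M=L^{m-1}.$$

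Magnify the layout by $S$, and let $\Omega=[-L,L]^2$. The *hole* of a site $c$ is the open square $\|u-c\|_\infty<R$.

The *band* of a segment $\sigma$ is the parallelogram $\sigma+[-2R,2R]e$, where $e=(1,0)$ if $\sigma$ is vertical and $e=(0,1)$ otherwise. Its two sides parallel to $e$ are its *caps*. For large $C_0$, each band contains the hole of its site, and disjoint segments have disjoint bands.

Let $V$ consist of the integer points of $\Omega$ outside the holes, together with the points that divide all the caps into intervals of length $1/M$. Then $N\le\nu^C$.

**LEMMA 7.** *If the layout has a selection, then $V$ has a triangulation with $\omega_T\le C$.*

*Proof of Lemma 7.* Cut each selected band into thin parallelograms by joining corresponding points of its caps. On differences of points in such a parallelogram, one of $\ell_1,\ell_2,\ell_3$ is at most $1/M$ in absolute value. Thus $\omega\le CL^{m-1}/M=C$.

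Tile the rest of $\Omega$ by halves of unit squares, cut in the direction $(1,1)$. Their corners belong to $V$, since every hole lies inside a selected band. Now apply Lemma 2. ∎

**LEMMA 8.** *If the layout has no selection, then every triangulation of $V$ has $\omega_T>K$ on a set of area at least $R^2/2$.*

*Proof of Lemma 8.* Fix a site $c$. Call a point $z$ of the square $\|z-c\|_\infty\le R/2$ *clear* if $|\pi(v-z)|>K$ for every integer point $v\in\Omega$ outside the holes. We first show that at least half of this square is clear.

Suppose that $|\pi(v-z)|\le K$ for such a $v$, and choose $j$ to minimize $|\ell_j(v-z)|$. The other linear factors are at least $|v-z|/C$ in absolute value, and $|v-z|\ge R/2$. Hence

$$|\ell_j(v-z)|^{a_j}\le CK R^{-(m-a_j)}.$$

*Case 1.* Let $j\le3$. Then $m-a_j\ge2$, and $\ell_j(v)$ is an integer. So $\ell_j(z)$ is within $C(K/R^2)^{1/m}$ of an integer. This excludes a fraction $O((K/R^2)^{1/m})$ of the square.

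*Case 2.* Let $j>3$. Then $m-a_j\ge3a_j$, so $|\ell_j(v-z)|\le CK/R^3$. Only $O(LR)$ points $v$ are relevant, and each excludes area $O(K/R^2)$. The excluded fraction is $O(LK/R^3)$.

Both fractions tend to zero as $\nu$ grows, which proves the claim.

Now let a clear point $z$ lie in a triangle $t$ with $\omega(t)\le K$. By (2.1), each vertex $v$ of $t$ satisfies $|\pi(v-z)|\le K$, and so lies on a cap. By (4.1), the caps of other stars are at distance at least $S/2$ from the translates of the null lines through $z$. On those caps, $|\pi(v-z)|\ge S^m/C>K$. The vertices of $t$ therefore lie on caps of the star of $c$.

They cannot lie on the caps of two different segments. In that case $t$ would contain two segments of length at least $S/2$ at an angle bounded away from $0^\circ$ and $180^\circ$. Then $t-t$ would contain a disc of radius $S/C$ about the origin, and $\omega(t)\ge S^m/C>K$.

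So the vertices lie on the caps of a single segment $\sigma(c)$. Since $z\in t$, both caps are used, and $t$ has an edge joining them.

Suppose that every site has such a clear point. If $\sigma(c)$ and $\sigma(c')$ cross, they do so at distance at least $S$ from their ends. The two edges just found have their ends within $2R$ of the ends of these segments, so for large $C_0$ they cross as well. This is impossible in a triangulation. Thus the segments $\sigma(c)$ form a selection, contrary to hypothesis.

For some site, therefore, every triangle containing a clear point has $\omega>K$. ∎

*Proof of Theorem 2.* By Lemmas 1, 7, and 8, the least error is at most $CL^{2/p}$ if there is a selection, and at least $C^{-1}KR^{2/p}$ if there is none. The ratio of these bounds is at least $C^{-1}K(R/L)^2$, which is of order $\nu$. It exceeds any fixed multiple of $N^\gamma$ when $\gamma$ is small and $\nu$ is large. An approximation within $N^\gamma$ would therefore decide the problem of Lemma 6. ∎

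## 5. Linear interpolation in higher dimensions

**THEOREM 3.** *Let $d\ge3$, and let $\pi$ be an indefinite quadratic form of rank at least three. There is $\gamma>0$ such that it is NP-hard to find a triangulation $T$ with $E_\infty(T)\le N^\gamma\min_{T^*}E_\infty(T^*)$.*

We first take $d=3$. After a linear change of coordinates, and possibly a change of sign,

$$\pi=xy+yz+zx.$$

The coordinate axes are null lines. There are two new difficulties: the null lines form a continuum, and long edges can pass one another without meeting. We shall remove the vertices near a whole cone at each site. We then show that two long edges through a region without vertices cannot pass close to its center along different axes.

A *line system* is a finite set of axis-parallel lines with nonnegative integer coordinates. Its *sites* are the points lying on two or more of its lines. An *exact cover* is a subset of the lines such that each site lies on exactly one of them. The system is *generic* if, whenever a site $c$ is not on a line $s$, the sum of the two constant coordinates of $s$ differs from the sum of the same two coordinates of $c$.

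**LEMMA 9.** *It is NP-hard to decide whether a generic line system with polynomially bounded coordinates has an exact cover.*

The proof is in Appendix A.

### 5.1. The vertex set

Let $\nu$ be a sufficiently large, polynomially bounded integer that exceeds the coordinates and the number of sites. Put

$$K=\nu,\qquad R=\nu^6,\qquad S=100R,\qquad L=M=\nu^3S.$$

Magnify the system by $S$, and let $\Omega=[-L,L]^3$. In this subsection, distances are measured in the maximum norm. The *tube* of a line is the set of points of $\Omega$ within distance $R+1$ of it. Its two end squares are its *caps*. For each site $c$, define the excluded set

$$X_c=\{u:\ |\pi(u-c)|\le K\ \text{ or }\ \|u-c\|_\infty<R\}.$$

Let $V$ consist of the points of $M^{-1}\mathbb Z^3\cap\Omega$ that lie on a cap or outside all the sets $X_c$. Then $N\le\nu^C$. We need four estimates.

**(a)** *The corners of $\Omega$ belong to $V$.* At a corner $u$ we have $u-c=L(\pm1,\pm1,\pm1)+O(\nu S)$, so $|\pi(u-c)|\ge L^2/2$.

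**(b)** *If $u,v$ lie on caps of nonparallel lines, then $|\pi(u-v)|>K$.* Up to the order of the coordinates, $u-v=L(\pm1,\pm1,0)+O(\nu S)$.

**(c)** *The caps of a line not through $c$ avoid $X_c$.* Suppose the line is parallel to the $x$-axis, and write $u-c=(x,y,z)$ for a point $u$ of a cap. Genericity gives $|y+z|\ge S/2$. Hence

$$|\pi(u-c)|=|x(y+z)+yz|\ge LS/4-4\nu^2S^2>K.$$

**(d)** *An axis-parallel line at distance at least $R$ from $c$ meets $X_c\cap\Omega$ within an interval of length $O(\nu^{-2})$.* In the notation of (c), we have $|x|\le2L$ and $\max(|y|,|z|)\ge R$. If $|y+z|\le R^2/(8L)$, then $|yz|\ge R^2/2$, so $|\pi|\ge R^2/4>K$ along the line in $\Omega$. Otherwise the inequality $|\pi|\le K$ defines an interval of length at most $16KL/R^2=O(\nu^{-2})$.

On such a line, $X_c$ removes a fraction $O(\nu^{-2})$ of the points of the grid $M^{-1}\mathbb Z^3$ in any interval of length $1/5$. Since there are fewer than $\nu$ sites, there is room to avoid all of them.

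**LEMMA 10.** *If there is an exact cover, then $V$ has a triangulation with $\omega_T\le C$.*

*Proof of Lemma 10.* The lines of the cover are disjoint, so their tubes are disjoint. Call these the chosen tubes.

*Outside the chosen tubes.* Give each integer point $v\in\Omega$ a displacement $\delta(v)$, with $\|\delta(v)\|_\infty\le1/10$, as follows.

1. If $v$ is on a lateral face of a chosen tube but not on a cap, take $\delta(v)$ parallel to the tube, with $v+\delta(v)\in V$. This is possible by (d).
2. At the other points of chosen tubes, and at the corners of $\Omega$, take $\delta(v)=0$.
3. At all remaining points, take $\delta(v)$ parallel to every face of $\Omega$ containing $v$, with $v+\delta(v)\in V$.

To justify the third choice, note that $v$ is at distance at least $R+2$ from each site $c$. So for each $c$ there is an axis direction in which all lines through candidate positions are at distance at least $R$ from $c$. If $v\in\partial\Omega$, any permitted axis direction will do. By (d), each site excludes a fraction $O(\nu^{-2})$ of the candidates, and some candidate remains.

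Cut each unit cube in the standard way into six tetrahedra around its diagonal in the direction $(1,1,1)$, and extend $\delta$ linearly over them. Each tetrahedron has a unit edge in each axis direction, so $\delta$ has Lipschitz constant at most $3/5$. Thus $u\mapsto u+\delta(u)$ is injective.

This map sends $\Omega$ and each of its faces into itself, and hence is a homeomorphism of $\Omega$. It also sends each chosen tube onto itself. The images of the tetrahedra outside the chosen tubes therefore triangulate the outside region. Their vertices are in $V$ and their diameters are $O(1)$.

*Inside a chosen tube.* Suppose the tube is parallel to the $x$-axis, and identify its cross-section with $[-R-1,R+1]^2$. Triangulate $[-R,R]^2$ by halves of squares of side $1/M$. Triangulate each unit square of the remaining border using its corners and any fine grid points on the side that it shares with the inner square.

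Over each vertex $a$ of the cross-section, place *stations* belonging to $V$. If $\|a\|_\infty<R$, use only the two cap points, numbered $-L$ and $L$. Otherwise use also, for each integer $|j|<L$, a station numbered $j$ within $1/10$ of $x=j$. These exist by (d). On the lateral faces, take the displaced points already chosen.

Order all stations by increasing number, breaking ties first by decreasing $y+z$ and then by any fixed rule. In the prism over a triangle of the cross-section, start with the triangle at $x=-L$, and advance its vertices from station to station in this order. Each advance sweeps out a tetrahedron, and these tetrahedra triangulate the prism.

The triangulation of a side of a prism depends only on the order along its two long edges, so adjacent prisms match. On the lateral faces of the tube, the tie-breaking rule reproduces the diagonals used outside.

If the triangle of the cross-section lies in $[-R,R]^2$, its whole prism has $\omega\le4L/M+1\le5$. Otherwise all three long edges carry a full set of stations, and the tetrahedra have diameter $O(1)$. Lemma 2 completes the proof. ∎

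### 5.2. Directions near a site

Suppose now that $T$ is a triangulation of $V$ with $\omega(t)\le K$ for every tetrahedron $t$. Take a site as origin. For $u=(x,y,z)$, put $\tau=(x+y+z)/\sqrt3$, and let $w\in\mathbb R^2$ be the component of $u$ orthogonal to $(1,1,1)$, divided by $\sqrt2$. Then

$$\pi(u)=\tau^2-|w|^2=(3\tau^2-|u|^2)/2. \tag{5.1}$$

The *velocity* of a segment is $\Delta w/\Delta\tau$. The velocities of the three axes are unit vectors at angles of $120^\circ$ to one another.

Let $B$ be the Euclidean ball of radius $R/20$ about the site. If $u\in B$ and $v$ is a vertex of a tetrahedron containing $u$, then $|v-u|\ge R/2$ and $|\pi(v-u)|\le K$. By (5.1), $|\tau(v-u)|\ge R/4$, and so $|\tau(v)|\ge R/5$.

In the barycentric representation of $u$, group the vertices by the sign of $\tau$. Both groups have positive weight, so $u$ lies on a segment from a point $u^-$ with $\tau\le-R/5$ to a point $u^+$ with $\tau\ge R/5$. Call this segment the *needle* through $u$, and let $\eta(u)$ be its velocity.

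The needle lies in every tetrahedron containing $u$, and it contains the whole intersection of its line with $B$. The function $\eta$ is constant along needles. It is continuous on $B$, because barycentric coordinates are continuous. Finally, (5.1) gives

$$|\eta(u)|^2=1+O(K/R^2). \tag{5.2}$$

**LEMMA 11.** *There is an absolute constant $\kappa>0$ with the following property. For large $\nu$, if $u_0,u_1$ are within distance $\kappa R$ of the site, then the angle between $\eta(u_0)$ and $\eta(u_1)$ does not lie in $[110^\circ,130^\circ]$.*

*Proof of Lemma 11.* Suppose that it does, and write $\eta_i=\eta(u_i)$. Since $\eta$ does not vanish on $B$, it has a continuous argument $\theta$ there. Choose $\beta=\theta(u_0)\pm55^\circ$, with the sign that puts $\beta$ between $\theta(u_0)$ and $\theta(u_1)$. Modulo $360^\circ$, it differs from both by at least $55^\circ$.

For $r\in[0.99,1.01]$, put $b_r=r(\cos\beta,\sin\beta)$. By (5.2), the triangle with vertices $\eta_0,\eta_1,b_r$ has area bounded below by an absolute constant.

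The needle through $u_i$ has equation $w=a_i+\tau\eta_i$, with $|a_i|\le3\kappa R$. The linear system

$$a_0+\tau_0(\eta_0-b_r)=a_1+\tau_1(\eta_1-b_r)$$

therefore has a unique solution, which is continuous in $r$ and satisfies $\tau_i=O(\kappa R)$. Let $v_i(r)$ be the point of the $i$th needle with $\tau=\tau_i$. The points $v_0(r)$ and $v_1(r)$ lie on a common line of velocity $b_r$. For small $\kappa$, they also lie in $B$.

On the rectangle $0.99\le r\le1.01$, $0\le\lambda\le1$, consider the point $u=(1-\lambda)v_0(r)+\lambda v_1(r)$. The function $\theta(u)-\beta$ has opposite signs on the sides $\lambda=0$ and $\lambda=1$. By (5.2), the function $|\eta(u)|-r$ has opposite signs on the other two sides. Two continuous functions with these sign properties have a common zero, by the Poincaré–Miranda theorem [11].

At that zero, $\eta(u)=b_r$. The needle through $u$ then passes through $v_0(r)$, so $b_r=\eta_0$. This is a contradiction. ∎

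*Proof of Theorem 3.* Let $d=3$, and suppose that $T$ has $\omega(t)\le K$ for all $t$. For each site $c$, choose a tetrahedron $t_c$ containing it. By (2.1), the vertices of $t_c$ lie in $X_c$, so they are cap points. By (b) and (c), they lie on the caps of a single line $s(c)$ through $c$. Both caps are used, and $t_c$ contains a segment through $c$ from one cap to the other.

Let $c'$ be another site on $s(c)$. The segment has slope $O(R/L)$ relative to $s(c)$, so it contains a point $u_0$ within distance $O(\nu SR/L)=O(R/\nu^2)$ of $c'$.

Consider the needles at the site $c'$. The needle through $u_0$ joins the two caps of $s(c)$, and the needle through $u_1=c'$ joins the two caps of $s(c')$. Their velocities differ from those of these lines by $O(R/L)$. If $s(c')\ne s(c)$, the angle between the velocities is $120^\circ+O(R/L)$, contrary to Lemma 11. Thus $s(c')=s(c)$, and the lines $s(c)$ form an exact cover.

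Together with Lemmas 1 and 10, this shows that the least maximum error is at most $C$ if there is an exact cover, and at least $\nu/C$ otherwise. Since $N\le\nu^C$, Lemma 9 proves the theorem for $d=3$.

For $d>3$, choose coordinates in which $\pi$ restricts to $\pm(xy+yz+zx)$ on $\mathbb R^3\times\{0\}$, and use the vertex set $V\times\{0,1/L\}^{d-3}$. Each of its triangulations restricts to a triangulation of $V$ on the face $\Omega\times\{0\}$.

Conversely, the product of a triangulation with an interval can be triangulated without new vertices, by advancing its vertices in a fixed order as in Lemma 10. Doing this $d-3$ times increases the largest $\omega$ by $O(1)$. The gap between the two cases is therefore preserved. ∎

**COROLLARY.** *Assume that* P ≠ NP. *Let $\pi$ be a form of degree at least two in two variables, or a nonsingular quadratic form in $d\ge3$ variables. A triangulation with maximum error within a constant factor of the optimum can be found in polynomial time if and only if $\pi$ has at most two null lines.*

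*Proof.* In the plane, use Theorems 1 and 2. For $d\ge3$, a definite form has no null lines, and the Delaunay triangulation in its metric is optimal [5], [16] and computable in polynomial time. A nonsingular indefinite form has infinitely many null lines, and Theorem 3 applies. ∎

We have not tried to optimize $C$ or $\gamma$. The theorems concern the model problem, in which the $m$th derivatives of the data are constant. For linear elements in dimension $d\ge3$, they leave open the $L_p$ norms with $p<\infty$ for indefinite forms, and the maximum norm for indefinite forms of rank two.

## Appendix A. The combinatorial problems

*Proof of Lemma 6.* Satisfiability is NP-complete for formulas with a planar incidence graph in which each clause has two or three literals and each variable occurs in at most three clauses [6]. This graph has maximum degree three. It can therefore be drawn in polynomial time on a grid of polynomial size, with noncrossing edges made of horizontal and vertical pieces [18]. Magnify the drawing by a large constant.

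Replace each variable by a star with two segments, labelled true and false. Replace each clause by a star with one segment for each literal.

Turn each edge into a *wire*, which is a simple polygonal path whose consecutive pieces have different directions. Its first piece crosses the variable's segment that falsifies the literal. Its last piece crosses that literal's segment in the clause star. It meets nothing else. At most three wires arrive at a star, so they can be routed to the required segments in their given cyclic order, within a neighborhood of constant size.

A detour made of one diagonal and one axis-parallel piece adds three pieces to a wire. We may thus assume that each wire has an even number of pieces $\sigma_1,\dots,\sigma_{2h}$. Extend the pieces slightly past the corners, so that consecutive ones cross. Make $\sigma_{2i-1},\sigma_{2i}$ a star whose site is their common corner. After a further constant magnification, we have a layout.

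If a selection contains the falsifying segment at the start of a wire, it must contain $\sigma_2,\sigma_4,\dots,\sigma_{2h}$. It then cannot contain the literal's segment in the clause star. So the selected literal of each clause is true, and the formula is satisfied.

Conversely, given a satisfying assignment, select the corresponding variable segments and one true literal in each clause. Select the odd pieces on the wires of true literals and the even pieces on the others. This is a selection. ∎

*Proof of Lemma 9.* Given clauses of three unnegated variables, it is NP-complete to decide whether some assignment makes exactly one variable of each clause true [9, problem LO4].

We use symbolic coordinate values of three types, $x$, $y$, and $z$. Two values of different types determine an axis-parallel line, which we write as a pair in the cyclic order $(x,y)$, $(y,z)$, or $(z,x)$. Two distinct lines meet exactly when they are nonparallel and share a value.

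For each variable, take a line with two new values of types $y,z$. For each clause, take three new values, one of each type, and assign the three lines that they determine to the three variables of the clause.

For each occurrence of a variable, form a sequence of values whose types run cyclically $y,z,x,y,\dots$. It begins with the variable's pair, continues with at least three new values, and ends with the pair of the assigned clause line. Include in the system the line of each consecutive pair. By inserting three more values if necessary, make the number of lines in each sequence odd.

The sites are the consecutive triples of the sequences, each on two lines, and the clause triples, each on three. An exact cover must alternate along each sequence, so it contains the variable's line exactly when it contains the assigned clause line. It must also contain exactly one line at each clause. Exact covers therefore correspond to solutions of the given instance.

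Finally, suppose that there are at most $n$ values in all. Give those of types $x$, $y$, and $z$ distinct numbers from

$$\{1,2,\dots,n\},\qquad\{n,2n,\dots,n^2\},\qquad\{n^2,2n^2,\dots,n^3\},$$

respectively. A nonzero difference of values of one type cannot cancel a difference of values of another type, so the system is generic. ∎
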